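# Minimax and Bayes optimal rank strategies for bandits with an unknown reward family

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multi-armed bandits whose arms belong to a monotone likelihood ratio family that the learner does not know. Existing optimality guarantees for an unknown family fix the instance and let the horizon $T$ grow, so they do not cover the small gaps that govern worst-case and Bayesian regret. We determine the cost of not knowing the family in this regime. For two arms at Hellinger distance at least $h\le 1/2$, the minimax number of pulls of the worse arm is of order
$$\min\Big\{T,\ h^{-2}\sqrt{\log T\cdot\log\big(2+Th^2/\sqrt{\log T}\big)}\Big\},$$
whereas order $h^{-2}\log(2+Th^2)$ suffices when the family is known. This rate is attained by RDB, a strategy that only compares rewards and knows neither $h$ nor the family. On each fixed regular family the loss vanishes asymptotically: the same strategy matches the sharp small-gap constant of Lai (1987), and is asymptotically Bayes optimal for every continuous prior density.

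## 1 Introduction

The sharpest results on stochastic bandits assume that rewards come from a known parametric family. Lai and Robbins (1985) found the optimal regret on a fixed instance. For exponential families, Lai (1987) then treated gaps $\Delta$ that shrink with the horizon. He showed that $\log T$ should be replaced by $\log(T\Delta^2)$, and deduced that the optimal Bayes regret is asymptotic to an explicit multiple of $(\log T)^2$. In applications, however, one is often willing to assume that the arms are ordered without being able to name their distribution. We ask how much of Lai's theory survives in that case.

A learner faces $K\ge2$ arms with distributions $\nu_1,\dots,\nu_K$ on $\mathbb R$, over a known horizon $T\ge\max(K,3)$. We write $P\preceq Q$ if $dP/d(P+Q)$ has a nonincreasing version. A family $(P_\theta)$ has *monotone likelihood ratio* (MLR) if $P_\theta\preceq P_{\theta'}$ whenever $\theta<\theta'$. Natural exponential families and log-concave location families are examples.

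A bandit model is *ordered* if some arm, labelled $1$ in the analysis, satisfies $\nu_k\preceq\nu_1$ for all $k$. Any $K$ members of an MLR family form an ordered model. Arm $1$ then maximizes every criterion $\mu$ that respects stochastic dominance, such as the mean, a quantile or the Conditional Value at Risk. The regret is
$$\mathcal R(T)=\sum_{k=1}^K\big(\mu(\nu_1)-\mu(\nu_k)\big)\,\mathbb E[N_k(T)],\tag{1}$$
where $N_k(T)$ is the number of pulls of arm $k$. We measure the difficulty of arm $k$ by $h_k=h(\nu_k,\nu_1)$, where $h(P,Q)^2=1-\int\sqrt{dP\,dQ}$. Distinguishing two known distributions takes of order $h^{-2}$ samples, which makes $h$ a notion of gap common to all families.

**Related work.** Chan (2020) showed that subsample-mean comparisons attain the Lai–Robbins bound in an unspecified one-dimensional exponential family. Baudry, Kaufmann and Maillard (2020) obtained guarantees of the same type with randomized sub-sampling. A recent preprint (arXiv:2612.15875) characterizes, through two-arm e-processes, when one policy attains the asymptotic lower bound at every instance of a model. All these statements concern a fixed instance, and their remainder terms depend on it. Results for shrinking gaps, from Lai (1987) to the non-asymptotic bounds of Ren and Zhang (2024), use an index built from the family. To our knowledge, Bayes optimality without knowledge of the family was open even for exponential families, and the finite-time cost of an unknown family had not been determined.

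The testing literature suggests two different answers. Rank tests can adapt to a fixed unknown density with no asymptotic loss (Hájek, 1962). On the other hand, Wei, Wainwright and Guntuboyina (2019) showed that detecting an arbitrary monotone signal in $n$-dimensional Gaussian noise requires a squared norm of order $\sqrt{\log n}$. Both phenomena turn out to occur in bandits.

**Contributions.** We prove in Theorem 1 that no strategy matches the known-family rate uniformly over MLR families. In Section 2 we introduce RDB (Rank Duels and Bets), and Theorem 3 shows that it attains this lower bound up to a universal constant, for all horizons and all $h\le1/2$. Theorem 4 shows that the same strategy attains Lai's constant on every regular MLR family. Its Bayes regret is then asymptotically equal to that of the best strategy that knows both the family and the prior. Section 3.3 presents the main tools, and the appendices contain the complete proofs.

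## 2 A Rank-Based Algorithm

RDB gives each arm a handicap and pulls the arm with the smallest handicapped count, as IMED does (Honda and Takemura, 2015). The handicap combines two kinds of evidence. *Duels* give the worst-case guarantee, and *bets* give the sharp constant.

**Notations.** Let $X_{k,i}$ be the $i$-th reward of arm $k$, and $N_k$ its current number of pulls. We attach an independent uniform variable to each reward and use it to break ties. We set
$$\psi(z)=z\sqrt{1+z^2},\qquad \varphi(y)=e^y(1+y/3)^{-3}.$$
On $[0,\infty)$ the function $\varphi$ is nondecreasing and satisfies $1\le\varphi(y)\le e^y$.

**Duels.** Let $n\in\{2,4,8,\dots\}$ with $n\le T$. Arms $k$ and $j$ play a duel of size $n$ as soon as both have $n$ rewards. Draw independent fair signs $\varepsilon_1,\dots,\varepsilon_n$, with average $\bar\varepsilon$. Set $Y_i=X_{k,i}$ if $\varepsilon_i=1$, and $Y_i=X_{j,i}$ otherwise. Let $\varepsilon_{(i)}$ be the sign attached to the $i$-th smallest $Y$. For $r\in\{1,2,4,\dots,n/2\}$, define
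$$B_r^-=\frac1{\sqrt r}\sum_{i\le r}(\varepsilon_{(i)}-\bar\varepsilon),\qquad B_r^+=\frac1{\sqrt r}\sum_{i>n-r}(\bar\varepsilon-\varepsilon_{(i)}),$$
and
$$S_n(k,j)=\sum_r\big(\psi(B_r^-)+\psi(B_r^+)\big),\qquad S_n(j,k)=-S_n(k,j).$$
This is a signed multiscale relative of the statistic of Anderson and Darling (1952). Arm $k$ *loses* the duel if
$$S_n(k,j)>\beta_n:=3\kappa\sqrt{\log T\cdot\log(KT/n)},$$
where $\kappa$ is the universal constant of Lemma 1. Let $\tau_k$ be the smallest size of a duel lost by $k$ so far, with $\tau_k=T$ if there is none.

**Bets.** Fix an enumeration $(J_a,v_a)_{a\ge1}$ of all pairs in which $J\ge2$ is an integer and $v\in\mathbb Q^J$ is nonincreasing with zero sum. Let $t_i=2^i/\sqrt T$ for $i\ge0$. A *bet* is a pair $(a,i)$ with $a\le T$, $t_i\le1$ and $t_i\|v_a\|_\infty\le1/2$.

To evaluate a bet against arm $k$ using arm $j$, split the rewards of $j$ into consecutive batches of size $J_a-1$. Let $R_\ell$ be one plus the number of rewards in batch $\ell$ that are smaller than $X_{k,\ell}$. If the two arms have the same distribution, $R_\ell$ is uniform on $\{1,\dots,J_a\}$, whatever that distribution is. As with conformal test martingales (Vovk, 2021), we bet against this uniformity. The wealth after $n$ batches is
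$$w_{a,i}\prod_{\ell=1}^n\big(1+t_iv_a(R_\ell)\big),\qquad w_{a,i}=\frac1{K\,2^a(i+1)(i+2)}.$$
It is *available* if $n\le N_k$ and $n(J_a-1)\le N_j$. Let $W_k$ be the positive part of the logarithm of the largest available wealth, over all bets, all $n\ge0$ and all $j\ne k$.

> **Algorithm 1: RDB**
>
> **Input:** horizon $T$, number of arms $K$.
>
> **Init.:** $N_k=0$, $W_k=0$ and $\tau_k=T$ for all $k$.
>
> **For** each of the $T$ rounds:
> 1. Compute the handicaps $H_k=\max\{\varphi(W_k),\,T/\tau_k\}$.
> 2. Pull an arm minimizing $N_kH_k$.
> 3. Update the counts, play the new duels and update the bets.

**Remark 1.** RDB is unchanged if the same strictly increasing transformation is applied to all rewards. It needs no support bound and no moment assumption.

## 3 Regret Analysis

We first identify the best possible performance, in the minimax and Bayesian senses, and then show that RDB attains both.

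### 3.1 Optimality with an Unknown Family

The benchmark for a known family follows from a testing argument in the style of Le Cam (1973).

**Proposition 1 (Known family).** *Let $(P_\theta)$ be an MLR family indexed by a compact interval and continuous in Hellinger distance, and let $h\in(0,1]$. There is a two-armed strategy, depending on the family and on $h$, with the following property. Whenever the arms belong to the family and are at distance at least $h$, the expected number of pulls of the worse arm is at most $Ch^{-2}\log(2+Th^2)$, where $C$ is universal.*

This is also the classical rate for Gaussian arms. When the family is unknown, the relevant rate is
$$\Psi_K(T,h)=\min\left\{T,\ \frac1{h^2}\sqrt{\log T\cdot\log\Big(K+\frac{KTh^2}{\sqrt{\log T}}\Big)}\right\},\qquad\Psi_K(T,0)=T.$$

**Theorem 1 (Minimax lower bound).** *There is a universal $c>0$ such that the following holds. For every $T\ge3$, every $h\in(0,1/2]$ and every two-armed strategy, there is an ordered model with arms at distance at least $h$ in which the expected number of pulls of the worse arm is at least $c\,\Psi_2(T,h)$.*

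The strategy in Theorem 1 may know $h$ and use the numerical values of the rewards. At $h^2=\sqrt{\log T}/T$, it must pull the worse arm a constant fraction of the time in some model. With a known family this fraction tends to zero.

For the Bayesian problem we use standard smoothness conditions.

**Definition 1.** An MLR family $(P_\theta)_{\theta\in\Theta}$, with $\Theta$ a compact interval, is *regular* if:

1. it is differentiable in quadratic mean at each interior $\theta$, with Fisher information $I(\theta)$;
2. $h(P_\theta,P_{\theta'})\ge c_0|\theta-\theta'|$ on $\Theta$, for some $c_0>0$;
3. $\mathrm{KL}(P_{\theta-\delta},P_{\theta+\delta'})\sim I(\theta)(\delta+\delta')^2/2$ as $\delta,\delta'\downarrow0$, at each interior $\theta$.

The first two conditions imply $I(\theta)\ge8c_0^2$.

Fix a regular family and a criterion $\mu(\theta)=\mu(P_\theta)$ that is continuously differentiable with $\mu'>0$. Let $\pi$ be a continuous prior density on $\Theta^K$, and let $\mathcal B(T)$ be the prior expectation of (1). We write $\theta_{-k}$ for the parameters of the arms other than $k$, $m$ for their maximum, and $\pi(u,\theta_{-k})$ for the density at $\theta_k=u$. Define
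$$c^\star=\frac12\sum_{k=1}^K\int_{\Theta^{K-1}}\frac{\mu'(m)}{I(m)}\,\pi(m,\theta_{-k})\,d\theta_{-k}.$$

**Theorem 2 (Bayes lower bound).** *Every sequence of strategies, even one that knows the family and the prior, satisfies $\liminf_{T\to\infty}\mathcal B(T)/(\log T)^2\ge c^\star$.*

For exponential families and the mean criterion, this bound is due to Lai (1987). We include a short proof of the general case.

### 3.2 Regret Guarantees for RDB

Our first main result holds with no regularity assumption.

**Theorem 3 (Finite-time optimality of RDB).** *There is a universal $C$ such that, in every ordered model and for every arm $k\neq1$, RDB satisfies*
$$\mathbb E[N_k(T)]\le C\,\Psi_K(T,h_k).$$

**Corollary 1.** *If each pull of arm $k$ costs $h_k$, the minimax regret over two-armed ordered models is of order $\sqrt T(\log T)^{1/4}$, and RDB attains it.*

The hard models of Theorem 1 come from families that change with the horizon. Our second main result shows that, on a fixed regular family, RDB loses nothing to first order.

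**Theorem 4 (Small-gap and Bayes optimality of RDB).** *Fix $K$ and a regular family.*

*(i) Let $\theta$ be an interior point, and let $\Delta=\Delta_T>0$ satisfy $\Delta\to0$ and $T\Delta^2\to\infty$. In any sequence of ordered models with $\nu_1=P_\theta$ and $\nu_k=P_{\theta-\Delta}$, RDB satisfies*
$$\mathbb E[N_k(T)]\le(1+o(1))\,\frac{2\log(T\Delta^2)}{I(\theta)\Delta^2}.$$

*(ii) For every criterion and prior as above, RDB satisfies $\mathcal B(T)/(\log T)^2\to c^\star$.*

The two proofs, given in Appendices B and C, start from the same inequality. Let $H^\star$ be the handicap that arm $1$ would receive if all duels were played and all wealths were available. Let $n_k=N_k(T)-1$ and $n_1$ be the counts of arms $k$ and $1$ just before the last pull of $k$. The selection rule gives, at that time,
$$n_kH_k\le n_1H^\star,\qquad n_1\le T.\tag{2}$$
It remains to show that $H^\star$ is small and that $H_k$ grows quickly.

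### 3.3 Main Difficulties and Tools

**Deviations of a duel.** The Hellinger distance between two ordered distributions may be spread over $\log n$ scales of their tails. Adding up the noise of these scales would cost $\log n$. Because $\psi$ is odd, the noise terms are nearly centered, and the cost drops to $\sqrt{\log n}$. The next lemma controls both errors of a duel.

**Lemma 1.** *There is a universal $\kappa$ such that, if $\nu_k\preceq\nu_j$ and $h=h(\nu_k,\nu_j)$, then for every $y\ge1$,*
$$\mathbb P\Big(S_n(k,j)<\frac{nh^2}{16}-\kappa\sqrt{y(y+\log n)}\Big)\le e^{-y}.$$

**Size of the handicaps.** The best arm is rarely penalized, while a worse arm is penalized at the full Fisher rate.

**Lemma 2.** *In every ordered model, $\mathbb E[H^\star(1+\log H^\star)]\le8$.*

**Lemma 3.** *In the setting of Theorem 4(i), let $x=\log(T\Delta^2)$ and $0<\gamma<I(\theta)/2$. There are constants $J\ge2$, $\lambda>0$ and $C$, independent of $T$, with the following property. For large $T$ there is a random variable $G\ge0$ with $\mathbb P(G>y)\le e^{-\lambda y}$ for all $y\ge0$, such that at all times*
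$$W_k\ge\gamma\Delta^2\min\{N_k,\,N_1/J\}-G-C\log x.$$

**Hard mixtures.** For the lower bound we hide the difference between the arms in a sparse random set of scales. Priors of this kind are used for Gaussian cones by Wei et al. (2019), together with the second-moment method (Ingster and Suslina, 2003). A bandit strategy is only forced to make one of its two testing errors exponentially small. We therefore need a Kullback–Leibler bound between *two* mixtures, which also requires a lower bound on a mixture likelihood.

**Lemma 4.** *Let $n\ge64$, $d=\lfloor\log_4n\rfloor-2$ and $0<p\le1/21$. Let $Q$ be uniform on $[0,1]$. There are random distributions $P^-\preceq Q\preceq P^+$ such that*
$$\mathrm{KL}\big(\mathbb E[(P^-)^{\otimes n}],\ \mathbb E[(P^+)^{\otimes n}]\big)\le350\,p^2d,$$
*and such that $h(P^\pm,Q)^2\ge pd/(32n)$ with probability at least $1-e^{-pd/8}$.*

## 4 Examples

**Exponential families.** A nondegenerate natural exponential family is regular on any compact interval inside its parameter space. For the mean criterion we have $\mu'=I$, so $c^\star=\frac12\sum_k\int\pi(m,\theta_{-k})\,d\theta_{-k}$. This is Lai's constant. RDB attains it simultaneously for Gaussian, Bernoulli, Poisson and exponential rewards.

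**Laplace rewards.** The location family with density $e^{-|z-\theta|}/2$ is regular, with $I=1$ and variance $2$. It is not an exponential family, and Chan (2020) proves only logarithmic regret for it. With $\mu(\theta)=\theta$, the constant attained by RDB is half the optimal constant for Gaussian rewards of the same variance.

**Perspectives.** Our results are theoretical, and we have not optimized the numerical constants or the enumeration of bets. Theorem 1 concerns two arms, so the best dependence on $K$ in Theorem 3 remains to be found. RDB also uses the horizon, and we do not know whether an anytime strategy can attain $\Psi_2$ at every gap.

## A Notations for the proofs

We write $L=\log T$ and $Pf=\int f\,dP$. The constants $c,C>0$ may change from line to line. They are universal, except in the proofs of Theorems 2 and 4 and Lemma 3, where they are only independent of $T$.

All reward streams and signs are drawn in advance, so every duel and every wealth is defined whether or not RDB observes it. A reward and its tie-breaker are ordered lexicographically. This removes atoms and preserves both $\preceq$ and $h$.

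We use the following standard facts.

- **(F1)** If $P\preceq Q$ and $f$ is bounded and nonincreasing, then $Pf\ge Qf$. This is Chebyshev's association inequality under $(P+Q)/2$. It extends coordinatewise to i.i.d. samples.
- **(F2) Ville's inequality.** A nonnegative supermartingale starting at $1$ ever exceeds $u$ with probability at most $1/u$.
- **(F3) Talagrand (1995).** If $\varepsilon$ has independent coordinates in $[-1,1]$ and $f$ is convex and $\ell$-Lipschitz, then $\mathbb P(|f(\varepsilon)-\operatorname{Med}f(\varepsilon)|>u)\le4e^{-u^2/(16\ell^2)}$.
- **(F4)** For a random variable $Z\in[0,1]$, data processing gives $\mathrm{KL}(\mathbb P,\mathbb P')\ge\mathbb E[Z]\log(1/\mathbb E'[Z])-\log2$. For two bandit models that differ only in arm $k$, the divergence between the laws of the histories is $\mathbb E[N_k(T)]\,\mathrm{KL}(\nu_k,\nu_k')$. See Garivier et al. (2019).

## B Proof of Theorem 3: finite-time analysis of RDB

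Apply Lemma 1 with $y=2\log(KT/n)\ge1$. Since $y+\log n\le4L$, the deviation term is at most $\beta_n$. Using the antisymmetry of $S_n$, we obtain
$$\mathbb P(1\text{ loses to }j\text{ at size }n)\le\Big(\frac n{KT}\Big)^2,\tag{3}$$
$$\mathbb P(k\text{ does not lose to }1\text{ at size }n)\le\Big(\frac n{KT}\Big)^2\quad\text{if }nh_k^2>32\beta_n.\tag{4}$$

We may assume $h_k>0$. Set
$$\Lambda=\log\big(K+KTh_k^2/\sqrt L\big),\qquad n_0=\max(2,97\kappa)\,h_k^{-2}\sqrt{L\Lambda}.$$
If $2n_0>T$, the bound $N_k(T)\le T$ suffices. Otherwise let $n^\star$ be the power of two in $[n_0,2n_0)$, so that $2\le n^\star\le T$. Since $n^\star\ge\sqrt L/h_k^2$, we have $\log(KT/n^\star)\le\Lambda$. Hence $n^\star h_k^2>32\beta_{n^\star}$, and (4) applies.

Suppose that $k$ loses to $1$ at size $n^\star$, and consider (2).

- If $\min(n_k,n_1)<n^\star$, then $n_k\le n^\star H^\star$, because $H_k\ge1$ and $H^\star\ge1$.
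- Otherwise the duel has been played, so $H_k\ge T/n^\star$. Again $n_k\le n^\star H^\star$.

By Lemma 2 and (4),
$$\mathbb E[N_k(T)]\le1+8n^\star+T\Big(\frac{n^\star}{KT}\Big)^2\le10n^\star\le20n_0.$$
Together with $N_k(T)\le T$, this proves the theorem. ∎

**Proof of Corollary 1.** With $z=Th^2/\sqrt L$,
$$h\,\Psi_2(T,h)=\sqrt T\,L^{1/4}\min\Big\{\sqrt z,\ \sqrt{\log(2+2z)/z}\Big\}.$$
The minimum is bounded in $z$, which gives the upper bound. For the lower bound, apply Theorem 1 with $h^2=\min(1/4,\sqrt L/T)$. ∎

## C Proof of Theorem 4: analysis of RDB on a regular family

### C.1 Small gaps

Fix $0<\gamma<I(\theta)/2$ and $\eta\in(0,1)$. There is $C_\eta$ such that $\log\varphi(w)\ge(1-\eta)w-C_\eta$ for all $w\ge0$. Take $J,\lambda,G$ from Lemma 3, and put $V=\log H^\star$ and $y=n_k\Delta^2$. Assume $y\ge1$, and consider the time of (2).

**Case $n_1\ge Jn_k$.** Inequality (2) gives $\varphi(W_k)\le TH^\star/n_k\le e^{x+V}$. By Lemma 3,
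$$\gamma y\le\frac{x+V+C_\eta}{1-\eta}+G+C\log x.$$

**Case $n_1<Jn_k$.** Inequality (2) gives both $\varphi(W_k)\le JH^\star$ and $n_1\ge n_k/H^\star$. By Lemma 3,
$$\frac{\gamma y}{JH^\star}\le\frac{\log J+V+C_\eta}{1-\eta}+G+C\log x.$$

For large $T$, in both cases and also when $y<1$, we therefore have
$$y\le\frac{x}{(1-\eta)\gamma}+CH^\star(V+G+\log x).$$
Splitting according to whether $G\le2V/\lambda$ shows that
$$H^\star G\le\tfrac2\lambda H^\star V+Ge^{\lambda G/2}.$$
By Lemma 2 and the tail bound on $G$, the right side has bounded expectation. Hence
$$\Delta^2\,\mathbb E[N_k(T)]\le\frac x{(1-\eta)\gamma}+O(\log x).$$
Divide by $x$ and let $T\to\infty$. Then let $\eta\to0$ and $\gamma\to I(\theta)/2$. This proves (i).

### C.2 Bayes regret

Fix $k$ and $\theta_{-k}$. Let $n^-(\Delta)$ be the value of $\mathbb E[N_k(T)]$ when $\theta_k=m-\Delta$, and set
$$\ell^-(\Delta)=\big(\mu(m)-\mu(m-\Delta)\big)\,\pi(m-\Delta,\theta_{-k})\,n^-(\Delta),$$
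with $\ell^-(\Delta)=0$ if $m-\Delta\notin\Theta$. Then
$$\mathcal B(T)=\sum_k\int\!\!\int_0^\infty\ell^-(\Delta)\,d\Delta\,d\theta_{-k}.$$

Theorem 3 and condition 2 give $n^-(\Delta)\le\min(T,CL/\Delta^2)$. So the ranges $\Delta\le T^{-1/2}$ and $\Delta\ge1$ contribute $O(L)$. On the remaining range, substitute $\Delta=T^{(\alpha-1)/2}$:
$$\frac1{L^2}\int_{T^{-1/2}}^1\ell^-(\Delta)\,d\Delta=\int_0^1\frac{\Delta\,\ell^-(\Delta)}{2L}\,d\alpha.\tag{5}$$
The integrand on the right is bounded uniformly in $T$, $\alpha$ and $\theta_{-k}$. For fixed $\alpha\in(0,1)$ and interior $m$, we have $\log(T\Delta^2)=\alpha L$, so part (i) bounds its upper limit by
$$\alpha\,\frac{\mu'(m)}{I(m)}\,\pi(m,\theta_{-k}).$$
The reverse Fatou lemma gives $\limsup\mathcal B(T)/L^2\le c^\star$. Theorem 2 completes the proof of (ii). ∎

## D Lower bounds and the known-family benchmark

### D.1 Proof of Theorem 1

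Call a two-armed model *admissible* if it is ordered and its arms are at distance at least $h$. Let $R$ be the supremum, over admissible models, of the expected number of pulls of the worse arm. Considering the first pull and swapping the arms shows that $R\ge1/2$.

Set $n=\lceil8R\rceil\le10R$ and $x=\log(T/n)$. If $x\le5$, then $R\ge cT$ and we are done. Assume $x>5$.

**Reduction to testing.** Give one arm a fixed distribution $Q$, and let $E$ be the event that the other arm is pulled at most $n$ times. This event depends on the other arm only through its first $n$ rewards. In an admissible model, Markov's inequality gives:

- $\mathbb P(E)\ge7/8$ if the other arm is the worse one;
- $\mathbb P(E)\le R/(T-n)\le e^{-x}$ if it is the better one.

Suppose that random distributions $P^-\preceq Q\preceq P^+$ are each at distance at least $h$ from $Q$ with probability at least $1-e^{-x}$. Under the two resulting mixtures, $E$ has probability at least $1/2$ and at most $2e^{-x}$ respectively. By (F4),
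$$\mathrm{KL}\big(\mathbb E[(P^-)^{\otimes n}],\mathbb E[(P^+)^{\otimes n}]\big)\ge\frac{x-\log2}2-\log2\ge\frac x4.\tag{6}$$

**Two choices of alternatives.** Let $d=\lfloor\log_4n\rfloor-2$ and $C_1=64\cdot2800$. Note that $L\le x+(d+3)\log4$.

If $d<C_1x$, then $L\le Cx$. Take $Q=\mathcal N(0,1)$ and $P^\pm=\mathcal N(\pm4h,1)$. Their squared distance to $Q$ is $1-e^{-2h^2}\ge h^2$, and (6) gives $32nh^2\ge x/4$.

If $d\ge C_1x$, then $L\le Cd$. Apply Lemma 4 with $p=\sqrt{x/(2800d)}$, for which $p\le1/21$ and $pd\ge8x$. The divergence is at most $x/8$, so (6) would be violated if $h^2\le pd/(32n)$. Therefore $nh^2>pd/32\ge c\sqrt{xd}$.

In both cases,
$$w:=\frac{nh^2}{\sqrt L}\ge c\sqrt x.$$
Since $Th^2/\sqrt L=we^x$ and $x>5$,
$$\log\big(2+2Th^2/\sqrt L\big)\le\log2+w+x\le Cw^2.$$
Thus $n\ge c\,\Psi_2(T,h)$, and $R\ge n/10$ concludes the proof. ∎

### D.2 Proof of Theorem 2

We keep the notations of Appendix C.2. Let $n^+(\Delta)$ be the value of $\mathbb E[T-N_k(T)]$ when $\theta_k=m+\Delta$, and set
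$$\ell^+(\Delta)=\big(\mu(m+\Delta)-\mu(m)\big)\,\pi(m+\Delta,\theta_{-k})\,n^+(\Delta),$$
with value zero outside $\Theta$. In this model every pull of another arm costs at least $\mu(m+\Delta)-\mu(m)$. The regions in which different arms are strictly best are disjoint, so $\sum_k\iint\ell^+\le\mathcal B(T)$. For $\eta\in(0,1)$ it follows that
$$(1+\eta)\mathcal B(T)\ge\sum_k\iint\ell(\Delta)\,d\Delta\,d\theta_{-k},\qquad\ell(\Delta)=\ell^-(\Delta)+\eta^2\ell^+(\eta\Delta).$$

Fix $\alpha\in(0,1)$, and fix $\theta_{-k}$ with $m$ interior and $\pi(m,\theta_{-k})>0$. Put $\Delta=T^{(\alpha-1)/2}$. Along any subsequence on which $\Delta\ell(\Delta)/L$ is bounded, both $n^-(\Delta)$ and $n^+(\eta\Delta)$ are $O(LT^{1-\alpha})$. Applying (F4) with $Z=1-N_k(T)/T$ gives
$$n^-(\Delta)\,\mathrm{KL}(P_{m-\Delta},P_{m+\eta\Delta})\ge\Big(1-\frac{n^-(\Delta)}T\Big)\log\frac T{n^+(\eta\Delta)}-\log2\ge(\alpha-o(1))L.$$
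By condition 3,
$$\liminf_{T\to\infty}\frac{\Delta\,\ell(\Delta)}{2L}\ge\frac{\alpha}{(1+\eta)^2}\,\frac{\mu'(m)}{I(m)}\,\pi(m,\theta_{-k}).$$
The substitution in (5) and Fatou's lemma give $\liminf\mathcal B(T)/L^2\ge c^\star/(1+\eta)^3$. Let $\eta\to0$. ∎

### D.3 Proof of Proposition 1

Write $\mathcal A(P,Q)=1-h(P,Q)^2$. We first show that
$$P\preceq Q\preceq P'\quad\Longrightarrow\quad\mathcal A(P,P')\le\mathcal A(P,Q)\,\mathcal A(Q,P').\tag{7}$$
The part of $P$ that is singular to $Q$ lives on a $Q$-null left half-line, and that of $P'$ on a $Q$-null right half-line. These half-lines cannot cover $\mathbb R$, so they are disjoint. Hence $\mathcal A(P,P')=Q\big[\sqrt{dP/dQ}\,\sqrt{dP'/dQ}\big]$. The two factors are monotone in opposite directions, and Chebyshev's association inequality gives (7).

Starting from the left endpoint of the family, choose $Q_1\preceq\dots\preceq Q_M$ with consecutive distances $h/4$, until the right endpoint is within $h/4$ of $Q_M$. This terminates by uniform continuity. Cell $i$ consists of the parameters from $Q_i$ to $Q_{i+1}$, or to the right endpoint if $i=M$. By (7), each cell has diameter at most $h/4$. The two arms therefore lie in cells whose indices differ by at least two.

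Given $n$ rewards of one arm, compare each pair $Q_l,Q_{l'}$ with $l<l'$ by the likelihood ratio test. Precisely, $l$ beats $l'$ if $\prod u(X)\ge\prod(1-u(X))$, where $u$ is a nonincreasing version of $dQ_l/d(Q_l+Q_{l'})$. By (7), each error probability is at most
$$\mathcal A(Q_l,Q_{l'})^n\le e^{-n(l'-l)h^2/16}.$$
By (F1), these bounds persist when the true distribution is below $Q_l$, respectively above $Q_{l'}$.

Let $\hat\imath$ be the smallest index that beats all larger ones, and suppose the arm lies in cell $i$. If $i+1$ beats all larger indices (or $i=M$), and no index below $i$ beats $i$, then $\hat\imath\in\{i,i+1\}$. With $n=\lceil16h^{-2}\log(2+Th^2)\rceil$, summing two geometric series shows that this fails with probability at most $2/(1+Th^2)$.

Pull each arm $n$ times, stopping at the horizon if necessary, and commit to the arm with the larger $\hat\imath$. The expected number of pulls of the worse arm is at most $n+4/h^2$. ∎

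## E Auxiliary results

### E.1 Proof of Lemma 1

Let $P=\nu_k$, $Q=\nu_j$, $M=(P+Q)/2$ and $\rho=2\,dP/d(P+Q)-1$. The function $\rho$ is nonincreasing and $M\rho=0$. In terms of densities,
$$\sigma^2:=M\rho^2=\int\frac{(p-q)^2}{2(p+q)}\ge\frac12\int(\sqrt p-\sqrt q)^2=h^2.$$
The pairs $(Y_i,\varepsilon_i)$ are i.i.d., with $Y_i\sim M$ and $\mathbb E[\varepsilon_i\mid Y_i]=\rho(Y_i)$.

In Steps 1 to 3 we condition on $Y$. The sorted signs $\varepsilon=(\varepsilon_{(i)})_i$ are then independent, with means $\rho_1\ge\dots\ge\rho_n$. Let $\bar\rho$ be the average of these means.

Write the vector of all $B_r^\pm$ as $A\varepsilon$, where $A$ has $2\log_2n$ rows. The matrix $A$ is the centering projection followed by a matrix whose rows are signed normalized indicators. The Gram matrix of those rows has two diagonal blocks with entries $2^{-|i-i'|/2}$, so $\|A\|_{\rm op}^2\le6$. A row of $A$ at scale $r$ has Euclidean norm at most $1$ and entries bounded by $r^{-1/2}$ in absolute value.

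**Step 1: the signal.** Let $m=A\,\mathbb E[\varepsilon]$, with coordinates $m_r^\pm$. They are nonnegative because $(\rho_i)$ is nonincreasing. For $r\le i<2r$ we have $\rho_i-\bar\rho\le m_r^-/\sqrt r$. These blocks cover $1,\dots,n-1$, and $\rho_n\le\bar\rho$. Therefore $\sum_i(\rho_i-\bar\rho)_+^2\le\sum_r(m_r^-)^2$. The symmetric argument bounds the negative parts by $\sum_r(m_r^+)^2$, so
$$\|m\|^2\ge\sum_{i=1}^n(\rho_i-\bar\rho)^2.\tag{8}$$

**Step 2: the expectation.** Direct differentiation gives $\psi'(z)\ge2|z|$ and $\psi'''(z)=3(1+z^2)^{-5/2}$. The first inequality implies $\psi(z+u)-\psi(z)\ge u^2/2$ for $u\ge0$.

Consider a row $(a_i)$ of $A$ at scale $r$, and let $\Xi=\sum_ia_i\xi_i$ with $\xi_i=\varepsilon_{(i)}-\rho_i$. Following Lindeberg's method, replace $\xi_i$ by $-\xi_i$ one index at a time. The first two moments are unchanged and $\mathbb E|\xi_i|^3\le2$. By Taylor's formula, each replacement changes the expectation of $\psi$ by at most $2|a_i|^3$. Since $\psi$ is odd,
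$$|\mathbb E\psi(\Xi)|\le\sum_i|a_i|^3\le r^{-1/2}.$$
Summing over the rows gives
$$\mathbb E[S_n(k,j)]\ge\|m\|^2/2-7.$$

**Step 3: concentration.** Let $\zeta(z)=(z+\sqrt{1+z^2})/2$. This function is positive, convex and $1$-Lipschitz, with
$$\zeta(z)^2\le1+z^2,\qquad\psi(z)=\zeta(z)^2-\zeta(-z)^2.$$
Thus $S_n(k,j)=f_+^2-f_-^2$, where $f_\pm=\|\zeta(\pm A\varepsilon)\|$ and $\zeta$ acts coordinatewise. Both $f_\pm$ are convex and $\sqrt6$-Lipschitz in $\varepsilon$, and $\mathbb Ef_\pm^2\le4\log_2n+\|m\|^2$.

Integrating (F3) shows that the median of $f_\pm$ is within a universal constant of $(\mathbb Ef_\pm^2)^{1/2}$. So, with probability at least $1-e^{-y}/2$, we have $|f_\pm-(\mathbb Ef_\pm^2)^{1/2}|\le C\sqrt y$ for both signs. On this event,
$$S_n(k,j)\ge\frac{\|m\|^2}2-C\sqrt{y(\log n+\|m\|^2)}-Cy\ge\frac{\|m\|^2}4-C\sqrt{y(y+\log n)}.\tag{9}$$

**Step 4: removing the conditioning.** The right side of (8) is at least
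$$U=\frac12\sum_{i=1}^{n/2}\big(\rho(Y_{2i-1})-\rho(Y_{2i})\big)^2.$$
This is a sum of $n/2$ i.i.d. variables in $[0,2]$, each with mean $\sigma^2$. Chernoff's bound gives $\mathbb P(U<n\sigma^2/4)\le e^{-n\sigma^2/32}$. If $n\sigma^2\ge64y$, this is at most $e^{-y}/2$. Otherwise $nh^2/4-16y<0$. In either case, $U\ge nh^2/4-16y$ with probability at least $1-e^{-y}/2$. Combining this with (8) and (9) proves the lemma. ∎

### E.2 Proof of Lemma 2

Consider a bet against arm $1$ using arm $j$. The conditional expectation of $v_a(R_\ell)$ given $X_{1,\ell}$ is a nonincreasing function of that reward. Its integral under $\nu_j$ is zero, because the rank would then be uniform. By (F1), $\mathbb E[v_a(R_\ell)]\le0$. The ranks are i.i.d., so the wealth is a nonnegative supermartingale.

The initial wealths sum to at most one over $j$, $a$ and $i$. By (F2), the value $W^\star$ of $W_1$ with all wealths available satisfies $\mathbb P(W^\star>y)\le e^{-y}$. Using (3) for the duels,
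$$\mathbb E[H^\star(1+\log H^\star)]\le\int_0^\infty\frac{1+y}{(1+y/3)^3}\,dy+\frac1K\sum_n\frac nT\Big(1+\log\frac Tn\Big).$$
The integral equals $6$. The sum runs over powers of two up to $T$, and is at most $\sum_{i\ge0}2^{-i}(1+i\log2)<4$. Since $K\ge2$, the total is at most $8$. ∎

### E.3 Proof of Lemma 3

**The information carried by a rank.** Let $s$ be the score at $\theta$, so that $P_\theta s=0$ and $P_\theta s^2=I(\theta)$. It is the $L^2(P_\theta)$ limit of the nondecreasing functions $2\big(1-\sqrt{dP_{\theta-\Delta}/dP_\theta}\big)/\Delta$. Hence it is nondecreasing on a set of full measure. Differentiability in quadratic mean also gives, for bounded $f$,
$$P_{\theta-\Delta}f=P_\theta f-\Delta P_\theta(fs)+o(\Delta).$$

Rank a reward of arm $k$ against $J-1$ rewards of arm $1$. Taking for $f$ the conditional probability of rank $r$ given the reward, we obtain
$$\mathbb P(R=r)=\frac{1+\Delta u(r)+o(\Delta)}J,\qquad u(r)=-\mathbb E[s(X_{(r)})],\tag{10}$$
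where $X_{(1)}\le\dots\le X_{(J)}$ are the order statistics of $J$ samples from $P_\theta$. The vector $u$ is nonincreasing and has zero sum. Write $\|u\|_J^2=J^{-1}\sum_ru(r)^2$.

We claim that $\|u\|_J^2\to I(\theta)$ as $J\to\infty$. Let the ranked reward $X$ also have distribution $P_\theta$, so that $u(R)=-\mathbb E[s(X)\mid R]$. Let $U$ be the probability integral transform of $X$, including its tie-breaker. Then $U$ is uniform, and $s(X)=\tilde s(U)$ for some $\tilde s\in L^2[0,1]$. Given $U$, the variable $R-1$ is binomial with parameters $J-1$ and $U$, so $R/J\to U$ in probability. For any continuous $f$ on $[0,1]$,
$$\big\|s(X)-\mathbb E[s(X)\mid R]\big\|_2\le\|\tilde s(U)-f(R/J)\|_2\longrightarrow\|\tilde s-f\|_2.$$
Continuous functions are dense in $L^2[0,1]$, which proves the claim.

**Choice of a bet.** Fix $\gamma'\in(\gamma,I(\theta)/2)$, and then $J$ with $\|u\|_J^2>2\gamma'$. For large $T$, choose $i\ge0$ with $t_i\in(\Delta/2,\Delta]$. Then $i\le x$.

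Approximate $u$ by a rational nonincreasing vector with zero sum, and consider its multiples by a fine finite rational grid of $[1,2]$. This gives a finite list of vectors, independent of $T$. For each large $T$, one vector $v$ in the list makes $\tilde v=t_iv/\Delta$ as close to $u$ as we prescribed in advance. For large $T$, the vector $v$ and the index $i$ form a bet, and its initial wealth $w$ satisfies $\log(1/w)\le C\log x$.

Let $\xi_\ell=\log(1+\Delta\tilde v(R_\ell))$. These variables are i.i.d. and $|\xi_\ell|\le C\Delta$. By (10) and a Taylor expansion,
$$\mathbb E[\xi_\ell]=\frac{\Delta^2}2\big(\|u\|_J^2-\|u-\tilde v\|_J^2\big)+o(\Delta^2)\ge\gamma'\Delta^2,$$
provided the approximation is close enough and $T$ is large.

**Growth of the wealth.** By Hoeffding's lemma,
$$\mathbb E\big[e^{\lambda(\gamma\Delta^2-\xi_\ell)}\big]\le\exp\big(-\lambda(\gamma'-\gamma)\Delta^2+C\lambda^2\Delta^2\big)\le1$$
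for some $\lambda>0$ independent of $T$. By (F2), the variable
$$G=\sup_{n\ge0}\sum_{\ell=1}^n(\gamma\Delta^2-\xi_\ell)$$
satisfies $\mathbb P(G>y)\le e^{-\lambda y}$. At any time, the wealth after $n=\min\{N_k,\lfloor N_1/(J-1)\rfloor\}$ batches is available, and $n\ge\min\{N_k,N_1/J\}-1$. Hence
$$W_k\ge\gamma\Delta^2n-G-\log(1/w)\ge\gamma\Delta^2\min\{N_k,N_1/J\}-G-C\log x.\qquad∎$$

### E.4 Proof of Lemma 4

**Construction.** For $1\le j\le d$, let
$$g_j=\frac{2^j}{\sqrt n}\big(\mathbf 1_{[0,4^{-j}]}-4^{-j}\big).$$
These functions are nonincreasing and centered under $Q$. Since $4^{d+2}\le n$, we have $\sum_j|g_j|\le1/2$. Direct computation gives
$$Qg_j^2\ge\frac3{4n},\qquad0\le Q(g_jg_l)\le\frac{2^{-|j-l|}}n,\qquad Q|g_jg_l|\le\frac{2\cdot2^{-|j-l|}}n.\tag{11}$$

Let $b_1,\dots,b_d$ be independent Bernoulli variables with mean $p$. Set $|b|=\sum_jb_j$, $s_b=\sum_jb_jg_j$, and
$$P^-=(1+s_b)Q,\qquad P^+=(1-s_b)Q.$$
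Then $P^-\preceq Q\preceq P^+$. Since $|s_b|\le1/2$, (11) gives
$$h(P^\pm,Q)^2\ge\frac{Qs_b^2}{10}\ge\frac{|b|}{16n}.$$
Chernoff's bound gives $\mathbb P(|b|<pd/2)\le e^{-pd/8}$, which proves the claim on distances.

Let $D^\pm=\mathbb E_b\prod_{i=1}^n(1\mp s_b(X_i))$ be the densities of the two mixtures, and let $\mathbb E^-$ denote expectation under the density $D^-$. The divergence is $\mathbb E^-\log D^--\mathbb E^-\log D^+$. We bound the two terms separately.

**First term.** Let $b'$ be an independent copy of $b$. By (11),
$$\mathbb E^-[D^-]=\mathbb E_{b,b'}\big(1+Q(s_bs_{b'})\big)^n\le\mathbb E_{b,b'}\exp\Big(\sum_jb_ju_j\Big),\qquad u_j=\sum_lb'_l2^{-|j-l|}.$$
We have $u_j\le3$, $\sum_ju_j\le3|b'|$, and $e^u-1\le7u$ on $[0,3]$. So the expectation over $b$ is at most $e^{21p|b'|}$. Since $21p\le1$, the expectation of this quantity is at most $e^{42p^2d}$. By Jensen's inequality,
$$\mathbb E^-\log D^-\le42p^2d.$$

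**Second term.** If $|u|+|v|\le1/2$, integrating the mixed second derivative gives
$$|\log(1-u-v)-\log(1-u)-\log(1-v)|\le4|uv|.$$
By induction,
$$\log(1-s_b)\ge\sum_jb_j\log(1-g_j)-4\sum_{j<l}b_jb_l|g_jg_l|.$$
Define $\Lambda_j=\prod_i(1-g_j(X_i))$ and $\Gamma_{jl}=4\sum_i|g_jg_l|(X_i)$. Then
$$D^+\ge\prod_j(1-p+p\Lambda_j)\cdot\widetilde{\mathbb E}\exp\Big(-\sum_{j<l}b_jb_l\Gamma_{jl}\Big),$$
where, under $\widetilde{\mathbb E}$, the $b_j$ are independent Bernoulli variables with means $p\Lambda_j/(1-p+p\Lambda_j)\le2p\Lambda_j$. We apply Jensen's inequality to $\widetilde{\mathbb E}$, and use $\log(1+u)\ge u-u^2$ for $u\ge-1/2$. This yields
$$-\log D^+\le p\sum_j(1-\Lambda_j)+p^2\sum_j(\Lambda_j-1)^2+4p^2\sum_{j<l}\Lambda_j\Lambda_l\Gamma_{jl}.\tag{12}$$

We now take the expectation of each sum. By Bernoulli's inequality and (11),
$$\mathbb E^-\Lambda_j=\mathbb E_b\big(1-Q(g_js_b)\big)^n\ge1-3p.$$
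For all $j$ and $l$, the function $(1-g_j)(1-g_l)$ is positive and nondecreasing. By (F1) and (11), its mean under $P^-$ is at most $1+1/n$, for every $b$. Consequently $\mathbb E^-(\Lambda_j-1)^2\le e+1\le4$, and
$$\mathbb E^-[\Lambda_j\Lambda_l\Gamma_{jl}]\le4n\,(1+1/n)^{n-1}(3/2)^3\,Q|g_jg_l|\le74\cdot2^{-|j-l|}.$$
Since $\sum_{j<l}2^{-(l-j)}\le d$, inequality (12) gives
$$-\mathbb E^-\log D^+\le(3+4+296)\,p^2d.$$
Adding the first term, the divergence is at most $345p^2d\le350p^2d$. ∎
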